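# Tailored graph ensembles with prescribed triangle statistics: entropy and typical structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ensembles of sparse graphs in which the joint distribution of the degree $k$ and the number of triangles $t$ of a node is prescribed, with or without the degree correlations. We assume that $k+t$ has a finite moment of some order above one, and impose the statistics up to a tolerance that vanishes with the system size $N$. The entropy per node is at most $\sigma\log N+O(1)$, where $\sigma$ is the average of an explicit function of $(k,t)$. We characterize, by linear conditions, the statistics for which the coefficient $\sigma$ is attained. For these we determine the entropy up to $o(1)$, and show that typical graphs are assembled from cliques with satellite nodes attached. When degree correlations are left free, the conditions hold whenever $t^{3/2}p(t)$ is non-increasing for $t\geq1$, whatever the dependence between $k$ and $t$. This includes pure power-law triangle distributions with finite mean.

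## 1. Introduction

Biological and social networks contain many more triangles than random graphs with the same degrees. To judge whether some further feature of such a network is significant, one would like to compare it with graphs that have the same degrees and triangle counts and are otherwise unbiased. This requires knowing how many such graphs there are, and what they look like.

For tree-like constraints these questions are well understood. Annibale, Coolen, Fernandes, Fraternali and Kleinjung [1] derived the entropy of ensembles tailored to a degree distribution and degree correlations. Their formula was extended to larger neighbourhoods in [2], and Bordenave and Caputo [3] developed a rigorous theory for tree-like neighbourhoods of any depth. The paper [1] closes with the problem of including the distribution of the number of triangles per node, and asks whether, and how, the entropy can then be factorized over nodes. Related constraints are handled numerically in the $dk$-series [4].

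Work on this problem has followed two routes. The first controls one global count. Rewarding triangles at fixed degrees makes graphs break up into dense clusters [5, 6]. Van der Hoorn, Lippner and Mossel [7] proved this for regular graphs, and found the leading order of the entropy. For Erdős–Rényi graphs conditioned on the number of nodes that lie in a triangle, the second order is known as well [8]. The second route chooses building blocks in advance: edge-disjoint triangles [9, 10], cliques [11], or general subgraphs [12, 13]. Entropies can then be calculated [13], but they count only the graphs made from the chosen blocks, which may be a negligible part of all graphs with the observed statistics.

In this paper we count all graphs with a given joint distribution $p(k,t)$ of degrees and triangle counts, optionally with given degree correlations. We require $k+t$ to have a finite moment of some order above one, so heavy tails are allowed, and we impose the statistics up to a vanishing tolerance. Write $t=\frac12m(m-1)+r$ with $0\le r<m$, and put

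$$\Lambda_t=\frac{m+1}{2}-\frac{m}{m+1}-\frac{1}{(r+1)(r+2)}. \tag{1}$$

We show that the entropy per node is

$$S_N=\Big[\tfrac12\langle k\rangle-\langle\Lambda_t\rangle\Big]\log N+s+o(1) \tag{2}$$

if and only if a certain system of linear equations has a non-negative solution. The constant $s$ is the maximum of an explicit function over those solutions. Without prescribed degree correlations, a solution exists whenever $t^{3/2}p(t)$ is non-increasing for $t\ge1$. When there is no solution, we prove that the coefficient of $\log N$ is strictly smaller, but we do not determine it.

The building blocks of typical graphs emerge from the calculation. We bound the number of graphs by a product over nodes, refining the random relabelling argument of [7]. The weight given to each node is a version of the averaged Morse numbers of Bagchi and Datta [14], studied further in [15]. We then find the neighbourhoods of maximal weight, classify the ways in which they fit together, and show that all other local structures leave the entropy unchanged to order $o(1)$.

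## 2. Definitions and properties of local loop characterizations

### 2.1. Networks, triangle distributions and degree correlations

A graph $\mathbf c$ is simple and undirected, with nodes $1,\dots,N$ and adjacency matrix $c_{ij}$. Node $i$ has degree $k_i$ and lies in $t_i$ triangles. Its *neighbourhood* $\Gamma_i$ is the subgraph induced on its neighbours, which has $k_i$ nodes and $t_i$ links. We write $\omega_i=1+k_i+t_i$. Our observables are

$$p(k,t|\mathbf c)=\frac1N\sum_i\delta_{k,k_i}\delta_{t,t_i},\qquad w(k,k'|\mathbf c)=\frac1N\sum_{ij}c_{ij}\,\delta_{k,k_i}\delta_{k',k_j}.$$

The marginals of $p$ are denoted $p(k)$ and $p(t)$. In the notation of [1], $w=\langle k\rangle W$, so prescribing $w$ amounts to prescribing the relative degree correlations $\Pi(k,k')$.

### 2.2. Properties of the entropic weight of a neighbourhood

For a graph $\Gamma$, let $\Gamma[x]$ be the random induced subgraph that retains each node independently with probability $x$. Let $|\Gamma|$ count nodes and $\kappa(\Gamma)$ connected components. Define

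$$\phi(\Gamma)=\int_0^1\mathbb E\,\kappa(\Gamma[x])\,dx,\qquad \Lambda(\Gamma)=\tfrac12|\Gamma|-\phi(\Gamma),\qquad \Phi(\mathbf c)=\sum_i\phi(\Gamma_i).$$

Both $\phi$ and $\Lambda$ are non-negative and additive over components, and isolated nodes do not contribute to $\Lambda$. If the nodes of $\mathbf c$ arrive at independent uniform times, then $\phi(\Gamma_i)$ is the expected number of components of the part of $\Gamma_i$ that precedes $i$.

**Lemma 1 (a bound that factorizes over nodes).** *There is an absolute constant $C_0$ such that, for $B\geq 1$ and $\Phi,M\ge0$, at most $e^{C_0M}B^{\Phi}$ graphs on $B$ labelled nodes satisfy $\Phi(\mathbf c)\le\Phi$ and $\sum_i\omega_i\log(2\omega_i)\le M$.*

*Proof.* Any such graph has $B\le\sum_i\omega_i\le2M$ and $\Phi(\mathbf c)\le M$, so we may assume $\Phi\le M$. Let $X(\mathbf c)$ be the sum over $i$ of the number of components of $\Gamma_i\cap\{1,\dots,i-1\}$. Under a uniformly random relabelling, $X$ has mean $\Phi(\mathbf c)$. By Markov's inequality, a fraction at least $1/(M+1)$ of each isomorphism class has $X\le\Phi+1$. It suffices to count these graphs.

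Grow a random graph by adding the nodes in order. At step $i$, choose $j\geq0$ with probability $2^{-j-1}$, and choose uniformly one of the at most $4^j$ plane forests with $j$ vertices. Send each root to a uniformly random node. Send each other vertex to a uniformly random current neighbour of the image of its parent. Link $i$ to all the images, and abort if any of this is impossible.

A given $\mathbf c$ is produced if at every step we trace a fixed spanning forest of $\Gamma_i\cap\{1,\dots,i-1\}$. A forest edge with parent $v$ costs a factor no smaller than $1/k_v$. Together with $i$ it forms a triangle through $v$, and each triangle arises at most once in this way. Hence $\mathbf c$ is produced with probability at least

$$B^{-X(\mathbf c)}\prod_v 8^{-k_v-1}k_v^{-t_v}\ \ge\ B^{-\Phi-1}e^{-O(M)}.$$

These probabilities sum to at most one, and the factors $B$ and $M+1$ are $e^{O(M)}$. ∎

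Put $T_m=\frac12m(m-1)$. For $t=T_m+r$ with $0\le r<m$, let $L_t$ be the clique $K_m$, together with one further node joined to $r$ of its nodes if $r>0$. In particular $L_0$ is a single node. Every $L_t$ is connected and has $t$ links.

**Lemma 2 (optimal neighbourhoods).** *A graph $\Gamma$ with $t=T_m+r$ links has $\Lambda(\Gamma)\ge\Lambda_t$. Equality holds precisely when, up to isolated nodes, $\Gamma$ is $L_t$, or $r=1$ and $\Gamma$ is the disjoint union of $K_m$ and $K_2$.*

The first step below is Lemma 3.2 of [15], where related extremal inequalities are proved. We need the cases of equality as well.

*Proof.* We have $\Lambda(\Gamma)=\int_0^1\mathbb E\big[|\Gamma[x]|-\kappa(\Gamma[x])\big]dx$. Adding a node $v$ to an induced subgraph increases the bracket by the number of components that contain a neighbour of $v$. If $v$ has degree $d$, this gives

$$\Lambda(\Gamma)\ge\Lambda(\Gamma-v)+g(d),\qquad g(d)=\int_0^1x\,[1-(1-x)^d]\,dx=\frac12-\frac1{(d+1)(d+2)},$$

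with equality if and only if the neighbours of $v$ form a clique. Building $L_t$ node by node yields

$$\Lambda(L_t)=g(0)+\dots+g(m-1)+g(r)=\Lambda_t.$$

When $r=1$, the union of $K_m$ and $K_2$ has the same value.

We use induction on $t$, the case $t=0$ being trivial. Delete isolated nodes and let $v$ have minimum degree $d$. Since $T_{d+1}\le t$, we have $1\le d\le m-1$. From the expression for $\Lambda_t$,

$$\Lambda_{t-d}+g(d)-\Lambda_t=\begin{cases}g(d)+g(r-d)-g(r)&\text{if }d\le r,\\ g(d)+g(m-1+r-d)-g(m-1)-g(r)&\text{if }d>r.\end{cases}$$

The function $g$ is strictly concave and $g(0)=0$. So both expressions are non-negative, and they vanish only for $d=r$ and $d=m-1$, respectively. This proves the inequality.

In the case of equality, $\Gamma-v$ is optimal and the neighbours of $v$ form a clique. There are three possibilities.

- If $d=r$, then $\Gamma-v$ is $K_m$ up to isolated nodes. Attaching $v$ to a clique of size $r$ gives one of the stated graphs.
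- If $d=m-1$ and $r=0$, then $\Gamma-v$ is $K_{m-1}$ up to isolated nodes, and $\Gamma=K_m$.
- If $d=m-1>r\ge1$, then by induction $\Gamma-v$ has two non-adjacent nodes of degrees $r$ and $m-2$. Since the minimum degree of $\Gamma$ is $m-1$, both are neighbours of $v$. This is a contradiction. ∎

We call a node *optimal* if its neighbourhood attains equality in Lemma 2.

### 2.3. Corners and modules

Split each node $i$ into one *corner* for each component of $\Gamma_i$, and attach each link $ij$ to the corner whose component contains $j$. In the resulting graph, the neighbourhood of a corner is isomorphic to the component that defines it, and is therefore connected. The connected components of the split graph are called *modules*. By additivity, $\Phi(\mathbf c)$ is the sum of $\Phi(H)$ over all modules $H$.

A module is *standard* if it has the following form. It contains a clique $K_{m+1}$ with $m\ge1$, called the *core*. Within the core there are pairwise disjoint *groups*, possibly none, with sizes between $2$ and $m$. Each group has its own *satellite*, an additional corner joined to exactly the members of that group. There are no other corners or links. A link that lies in no triangle is the standard module with $m=1$, and we call it *free*.

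In a standard module the neighbourhoods are:

- $L_{T_m}$ for a core corner outside all groups;
- $L_{T_m+j-1}$ for a member of a group of size $j$;
- $L_{T_j}$ for the satellite of that group.

The core has $T_{m+1}$ links, and $(m+1)\Lambda_{T_m}=T_{m+1}-m$. A group of size $j$ adds $j$ links, and adds $jg(j-1)+\Lambda_{T_j}=j-1$ to the total of $\Lambda$. Since $\Phi$ is the number of links minus the total of $\Lambda$, every standard module satisfies

$$\Phi(H)=|H|-1. \tag{3}$$

**Lemma 3 (rigidity).** *If every corner within distance two of a corner $v$ has one of the neighbourhoods $L_0,L_1,\dots$, then the module of $v$ is standard.*

*Proof.* A corner with such a neighbourhood has at most one neighbour outside any largest clique through it. Call a clique *top* if none of its corners lies in a larger clique. We first find a top clique within distance two of $v$.

Let $Q$ be a largest clique through $v$, and $Q'$ a largest clique among those that meet $Q$. If $|Q|=2$, the module is a free link, since neighbourhoods are connected. If $|Q'|=|Q|$, then $Q$ is top. Otherwise $|Q|\ge3$ and $v\notin Q'$. A corner of $Q\cap Q'$ has at most one neighbour outside $Q'$, so $Q-v\subset Q'$. Suppose that some $z\in Q'$ lies in a clique larger than $Q'$. A largest clique through $z$ then contains all but at most one corner of $Q'$. It therefore meets $Q$, contrary to the choice of $Q'$. So $Q'$ is top.

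Take this top clique, of size $m+1$, as the core. For each corner $z$ outside the core and adjacent to it, let its group be its set of neighbours in the core. Groups have at least two members because neighbourhoods are connected, and at most $m$ because the core is top. They are disjoint because a core corner has at most one outside neighbour.

Finally, suppose that $z$ has a neighbour outside the core. The neighbourhood of $z$ is connected, so some such neighbour is adjacent to a member of the group of $z$. That member then has two outside neighbours, which is impossible. ∎

## 3. Random graphs with controlled triangle statistics

### 3.1. Definition of the ensembles

Let $p$ be a probability distribution on the integer pairs $(k,t)$ with $k\geq0$ and $0\le t\le T_k$. Brackets denote averages over $p$, and $\omega=1+k+t$. We assume throughout that

$$\langle\omega^{1+\eta}\rangle<\infty\quad\text{for some }\eta>0. \tag{4}$$

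Let $w\ge0$ be symmetric, with $\sum_{k'}w(k,k')=kp(k)$. Put $\epsilon_N=(\log N)^{-2}$, and let $\mathcal G_N$ be the set of graphs with

$$\sum_{k,t}\omega\,|p(k,t|\mathbf c)-p(k,t)|+\sum_{k,k'}|w(k,k'|\mathbf c)-w(k,k')|\le\epsilon_N. \tag{5}$$

The tailored ensemble is the uniform measure on $\mathcal G_N$. Its entropy per node is $S_N=N^{-1}\log|\mathcal G_N|$. One may also leave the degree correlations free, by omitting the second sum in (5) and every later condition on $w$. Our results and proofs cover both versions.

Define

$$\sigma=\tfrac12\langle k\rangle-\langle\Lambda_t\rangle.$$

By Lemma 2, and since $\omega_i\le N^2$, every graph in $\mathcal G_N$ satisfies, for all $J\geq0$,

$$\Phi(\mathbf c)\le N(\sigma+\epsilon_N),\qquad \frac1N\sum_{i:\,\omega_i>J}\omega_i\log(2\omega_i)\le\big\langle\omega\log(2\omega)\mathbf 1_{\omega>J}\big\rangle+O(\epsilon_N\log N). \tag{6}$$

Lemma 1 now gives $S_N\le\sigma\log N+O(1)$ for all $p$ and $w$.

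To describe the graphs that can saturate this bound, *colour* each corner with the degree of the node to which it belongs. A corner of colour $k$ with neighbourhood $L_u$ is of *kind* $a=(k,u)$. The *state* $y$ of an optimal node records its type $(k,t)$ and its numbers $d_{ya}$ of corners of each kind. By Lemma 2, each type has at most two states:

- For $t\geq 1$ there is one corner of kind $(k,t)$, and the remaining links are free. For $t=0$ all links are free. This state always exists, because $t\le T_k$.
- If $t=T_m+1$ with $m\ge2$ and $k\ge m+2$, there may instead be one corner of kind $(k,T_m)$ and one of kind $(k,1)$, with the remaining links free.

From now on $H$ runs over isomorphism classes of coloured standard modules, with each colour at least the degree of its corner, and ${\rm Aut}\,H$ is the group of colour-preserving automorphisms. Let $e_{Ha}$ be the number of corners of kind $a$ in $H$. Let $w_H(k,k')$ be the number of ordered pairs of adjacent corners with colours $(k,k')$.

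A *census* is a family of non-negative numbers $q_y$ and $n_H$ such that

$$\sum_{y\text{ of type }(k,t)}q_y=p(k,t),\qquad \sum_yq_yd_{ya}=\sum_Hn_He_{Ha}=:C_a,\qquad\sum_Hn_Hw_H=w. \tag{7}$$

The prescribed statistics are *admissible* if a census exists. To each census we assign

$$F(q,n)=-\sum_yq_y\log\Big(q_y\prod_ad_{ya}!\Big)+\sum_aC_a(\log C_a-1)-\sum_Hn_H\big[\log(n_H|{\rm Aut}\,H|)-1\big]. \tag{8}$$

These series converge absolutely, with a bound that depends only on $p$. To see this, use $x\log(1/x)\le x\ell+e^{-\ell}$ with

$$\ell_y=4\log\omega,\qquad \ell_a=4\log(k+1),\qquad \ell_H=\sum_{\text{corners of }H}2\log(3k).$$

The sums $\sum q_y\ell_y$, $\sum C_a\ell_a$ and $\sum n_H\ell_H$ are bounded by multiples of $\langle\omega\log2\omega\rangle$. The sums of $e^{-\ell}$ over states and kinds are finite, since there are at most $2\omega$ states for each $\omega$ and at most $k^2$ kinds of colour $k$. A module is determined by a word that lists its corners, each group followed by its satellite, giving the colour and one of three roles for each corner. As $3\sum_k(3k)^{-2}<1$, the sum over modules is finite too. Finally, $\prod_ad_{ya}!\le k!$ and $\log|{\rm Aut}\,H|\le\log|H|!\le\ell_H$.

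### 3.2. Existence of a census

Admissibility says that there are enough nodes with triangular values $t=T_j$, or corners with such values, to serve as satellites and to complete the cores. It fails, for example, if every node has $t=5$. It holds for sufficiently fast decreasing triangle distributions, without any further condition on the degrees.

**Theorem 1.** *Assume (4). If $t^{3/2}p(t)$ is non-increasing for $t\ge1$, then $p$ is admissible when the degree correlations are left free.*

This covers $p(t)\propto t^{-\alpha}$ for $t\geq1$ with any $\alpha>2$, with arbitrary mass at $t=0$. It also covers any $\alpha\ge3/2$ with a sharp or exponential cut-off.

*Proof.* Put every node in its first state, and ignore colours for the moment. For $2\le j\le m$, the nodes with $t=T_m+j-1$ have to form groups of size $j$ in cores $K_{m+1}$. These groups have density $x_{m,j}=p(T_m+j-1)/j$. Satellites with $t=T_j$ are therefore needed with density $D_j=\sum_{m\ge j}x_{m,j}$.

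Writing $u=m+\frac12$, we have $T_j/(T_m+j-1)\le j^2/u^2$, since this rearranges to $(u-j)^2+j(j-\frac54)\ge0$. The hypothesis, and convexity of $x^{-3}$, then give

$$D_j\le\frac{p(T_j)}{j}\sum_{m\ge j}\Big(\frac{j}{m+\frac12}\Big)^3\le\frac{p(T_j)}{j}\int_j^\infty\frac{j^3}{x^3}\,dx=\tfrac12p(T_j).$$

The density left for ungrouped core corners is $x_{m,1}=p(T_m)-D_m\ge\frac12p(T_m)$. Hence $x_{m,1}\ge x_{m,2}\ge\dots\ge x_{m,m}$.

It remains to pack items of size $j$, with densities $x_{m,j}$, exactly into bins of size $m+1$. A non-increasing sequence is a non-negative combination of indicators of initial segments. It thus suffices to show that equal densities of the sizes $1,\dots,J$ can be packed into bins of any size $b\ge J$. This is the fractional form of the perfect packing theorem [16], and it follows by induction on $b+J$:

- If $b=J$, the size $J$ fills bins by itself, and $J$ drops by one.
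- If $J<b\le2J$, pair $j$ with $b-j$ for $b-J\le j\le J$. This leaves the sizes $1,\dots,b-J-1$.
- If $b>2J$, take packings for the bin sizes $J$ and $b-J$, scaled to equal densities of bins. Merge the bins in pairs, and rescale.

Each packed bin specifies a standard module. Now colour each corner with neighbourhood $L_u$ independently, giving it colour $k$ with probability proportional to $C_{(k,u)}$. Do the same for the ends of the free links. The result is a census. ∎

In this construction the free links may be paired in any way. If $w_0$ is the contribution of the modules with triangles, then $(p,w_0+w_1)$ is admissible for every symmetric $w_1\ge0$ with $\sum_{k'}w_1(k,k')=C_{(k,0)}$.

### 3.3. Shannon entropy and typical graphs

The *frequencies* of a graph are its numbers of optimal nodes in each state and of standard modules in each class, divided by $N$. Convergence of frequencies is meant coordinate by coordinate.

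**Theorem 2.** *Assume (4).*

*(i) If the statistics are admissible, then $F$ attains a maximum $s$ over all censuses, and*

$$S_N=\sigma\log N+s+o(1).$$

*(ii) In that case, with probability tending to one, all but $o(N)$ nodes are optimal and have all their corners in standard modules. Moreover, any fixed finite list of frequencies is within $o(1)$ of the corresponding entries of a census that maximizes $F$.*

*(iii) If the statistics are not admissible, then $\limsup_{N\to\infty}S_N/\log N<\sigma$.*

*(iv) If $p$ has finite support and the statistics are rational and admissible, then the formula in (i) also holds with the tolerance in (5) set to zero, for $N$ running through the multiples of a suitable integer.*

The theorem rests on three statements, which are proved in the appendices.

**Lemma 4.** *Suppose that $\mathbf c_N\in\mathcal G_N$ and $\Phi(\mathbf c_N)\ge N\sigma-o(N)$ along some sequence of sizes. Then all but $o(N)$ nodes are optimal and have all their corners in standard modules, and every limit point of the frequencies is a census.*

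**Proposition A.** *Let $\mathcal A_N\subset\mathcal G_N$ satisfy $\log|\mathcal A_N|\ge N\sigma\log N-O(N)$ along some sequence of sizes. Then along a subsequence there are graphs in $\mathcal A_N$ whose frequencies converge to a census $(q,n)$, and*

$$\log|\mathcal A_N|\le N\sigma\log N+NF(q,n)+o(N).$$

**Proposition B.** *Every census satisfies $\log|\mathcal G_N|\ge N\sigma\log N+NF(q,n)-o(N)$.*

*Proof of Theorem 2.* Let $s=\sup F$. Proposition B gives $\liminf(S_N-\sigma\log N)\ge s$. Apply Proposition A to $\mathcal G_N$, along a sequence that attains the limit superior. It gives a census with $F\ge\limsup(S_N-\sigma\log N)$. This proves (i).

By Lemma 1 and (6), the number of graphs in $\mathcal G_N$ with $\Phi(\mathbf c)<N\sigma-N/\sqrt{\log N}$ is at most

$$\exp\big[N\sigma\log N-N\sqrt{\log N}+O(N)\big]. \tag{9}$$

This is negligible, so Lemma 4 gives the first claim of (ii). Suppose that, along some sequence, a non-vanishing fraction of $\mathcal G_N$ keeps a fixed distance from all maximizers in the listed coordinates. Proposition A, applied to these graphs, gives a census that is not a maximizer but has $F\ge s$. This contradiction completes (ii).

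If $\limsup S_N/\log N\ge\sigma$, then Lemma 1 shows that there are graphs with $\Phi\ge N\sigma-o(N)$ along a subsequence. Lemma 4 supplies a census, which proves (iii).

The upper bound in (iv) follows from (i). The lower bound is proved in Appendix B.2. ∎

## 4. Quantitative tools for networks

### 4.1. Quantifying structural complexity

In [1], complexity is the entropy lost relative to an Erdős–Rényi graph with the same mean degree, and it is of order one. For admissible statistics with triangles it becomes $\langle\Lambda_t\rangle\log N+O(1)$. The first values of (1) are

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\Lambda_t$ | 0 | 1/3 | 2/3 | 3/4 | 13/12 | 7/6 | 6/5 |

and $\Lambda_t=\sqrt{t/2}+O(1)$ for large $t$. The cost grows sublinearly because an optimal node keeps nearly all its triangles in one clique of about $\sqrt{2t}$ nodes.

If $t=0$ for all nodes, there is only one census, made of free links. With $W=w/\langle k\rangle$ and $W(k)=kp(k)/\langle k\rangle$, Theorem 2 gives

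$$S_N=\tfrac12\langle k\rangle\big[\log(N\langle k\rangle)-1\big]-\sum_kp(k)\log[p(k)k!]-\tfrac12\langle k\rangle\sum_{kk'}W(k,k')\log\frac{W(k,k')}{W(k)W(k')}+o(1).$$

This is the entropy formula of [1].

When $w$ is free, the colours can be dropped from (7) and (8). By subadditivity of entropy, the best choice is to colour the corners independently. The resulting colour entropy cancels between the last two sums of (8).

For example, suppose that $w$ is free and that $t$ takes only the values $T_m$. All modules are then cliques, as in the model of [11], and

$$s=-\sum_{k,t}p(k,t)\log[p(k,t)f(k,t)!]+\sum_{m\ge1}\frac{\rho_m}{m+1}\big[m(\log\rho_m-1)-\log m!\big].$$

Here $f(k,0)=k$ and $\rho_1=\langle f\rangle$, while $f(k,T_m)=k-m$ and $\rho_m=p(T_m)$ for $m\ge2$.

### 4.2. Comparison with models of edge-disjoint triangles

The usual model for prescribed degrees and triangle counts [9, 10] places triangles that share no links. Such graphs have $\Phi=\sum_i(k_i/2-t_i/3)$. For admissible statistics, Lemma 1 shows that they make up a fraction at most

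$$N^{-N[\langle t/3-\Lambda_t\rangle-o(1)]}$$

of the ensemble. The average is positive as soon as $p$ gives weight to some $t\ge3$.

The discrepancy is already present at $t=2$, in the constant $s$. Let all nodes have $k=4$ and $t=2$. The modules are free links, triangles, and pairs of triangles that share a link. If a fraction $z\le2/3$ of the nodes lies on a shared link, these modules have densities $z/2$, $2/3-z$ and $z/2$. Formula (8) becomes

$$F=(1-z)\log(2-2z)-(\tfrac23-z)\log(4-6z)-\tfrac12z\log2-\tfrac43.$$

Its derivative is $\log\frac{2-3z}{\sqrt2(1-z)}$, so the unique maximum is at $z=(4-\sqrt2)/7$. In a typical graph about $37\%$ of the nodes therefore lie on a shared link, and

$$S_N=\tfrac43(\log N-1)+\tfrac13\log\frac{3+\sqrt2}{7}+o(1).$$

### 4.3. Generation of null models

The proof of Proposition B is constructive. Given a maximizing census, one prepares modules in the corresponding numbers, assigns their corners at random to nodes, and removes the few accidental short cycles. For large $N$ the output lies in $\mathcal G_N$ with probability at least one half. Conditionally on success, its entropy per node can be brought as close to $S_N$ as desired. No Markov chain has to be equilibrated.

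## 5. Discussion

We have answered the factorization question of [1] for admissible statistics satisfying (4). The leading term of the entropy is a sum of one-node contributions, and the next term is given by (8). Admissibility is also necessary for this particular leading term. At these orders, the unbiased ensemble is described by a subgraph configuration model in the sense of [12, 13], with subgraphs and frequencies that the constraints themselves select.

There are three limitations. First, for non-admissible statistics we have only the strict inequality of Theorem 2(iii). Prescribed degree correlations can put us in this case even when $p$ itself is admissible. An effective solution for arbitrary local constraints should not be expected, since optimizing general local statistics over finite graphs is undecidable [17].

Second, convergence may be slow. A non-optimal neighbourhood is suppressed in Lemma 1 by a power of $N$ whose exponent can be small. For the four-cycle it is $1/20$. We have not estimated finite-size corrections.

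Third, we have treated only undirected graphs and loops of length three. Directed triangles and longer loops will require other weights and a new classification of modules.

## Appendix A. Upper bound on the number of graphs

We write $o_K(1)$ for a quantity whose absolute value has a limit superior, as $N\to\infty$, that tends to zero as $K\to\infty$.

Fix $K$. A node is *plain* if it is optimal and has degree at most $K$. A module is *regular* if it is standard and all its corners belong to plain nodes. All other modules, and their corners, are *exceptional*. Let $B$ be the number of exceptional corners.

### A.1. Proof of Lemma 4

The non-negative numbers $\Lambda(\Gamma_i)-\Lambda_{t_i}$ sum to $o(N)$. There are finitely many neighbourhoods with at most $K$ nodes, so only $o(N)$ nodes of degree at most $K$ fail to be optimal. Since $K$ is arbitrary, only $o(N)$ nodes are non-optimal. The number of non-plain nodes is $No_K(1)$.

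Standard modules have diameter at most three. By Lemma 3, every exceptional corner therefore lies within distance three of a corner of a non-plain node. By (6), any set of $No_K(1)$ nodes contributes $No_K(1)$ to $\sum_i\omega_i\log(2\omega_i)$, and hence has $No_K(1)$ neighbours. Iterating three times gives

$$\sum_{i\text{ has an exceptional corner}}\omega_i\log(2\omega_i)=No_K(1), \tag{A1}$$

with a bound that depends only on $p$. In particular $B=No_K(1)$, and only $o(N)$ nodes have a corner in a non-standard module.

Let the frequencies converge to $(q,n)$. The first condition of (7) is immediate. If all colours of $H$ are at most $K$, the number of regular modules of class $H$ is $Nn_H+o(N)$. By (A1), regular modules contain all but $No_K(1)$ of the corners and links. Letting $N\to\infty$ and then $K\to\infty$ gives the other two conditions. ∎

### A.2. Proof of Proposition A

By (9), we may discard the graphs with $\Phi<N\sigma-N/\sqrt{\log N}$. Let $K_N\to\infty$ so slowly that the frequencies involving only degrees up to $K_N$ take $e^{o(N)}$ values. Retain the graphs with the most common value, and pass to a subsequence along which the frequencies converge. By Lemma 4 the limit $(q,n)$ is a census. The estimate (A1) holds uniformly over the retained graphs.

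Now fix a large $K$. At the price of a factor $N^{O(1)}$, we may also fix $B\le N$, the numbers $Q_y$ of plain nodes, and the numbers $M_H$ of regular modules. Put

$$Q_*=N-\sum_yQ_y,\qquad R_a=\sum_HM_He_{Ha},\qquad\Phi_*=N(\sigma+\epsilon_N)-\sum_HM_H(|H|-1).$$

By (3) and (6), the exceptional modules have total $\Phi$ at most $\Phi_*$. We encode a graph in four steps.

1. Give each node a state, or declare it non-plain. There are $N!/(Q_*!\prod_yQ_y!)$ choices. A node in state $y$ receives $d_{ya}$ numbered *stubs* of kind $a$, which are places for corners.

2. Mark the stubs that will carry exceptional corners. Give each non-plain node one marked stub for each of its corners. There are $O(N)$ stubs, uniformly in $K$, of which $B=No_K(1)$ are marked. This leaves $e^{No_K(1)}$ choices.

3. Specify the union of the exceptional modules as a graph on the marked stubs. The values of $\omega$ at the corners of node $i$ are at most $\omega_i$ and sum to at most $2\omega_i$. By (A1) and Lemma 1, there are at most $e^{No_K(1)}N^{\Phi_*}$ choices.

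4. Take a fixed disjoint union of $M_H$ copies of each $H$, and match its corners with the unmarked stubs, preserving kinds. There are $\prod_aR_a!$ choices.

Each graph has at least

$$\prod_{y,a}(d_{ya}!)^{Q_y}\ \prod_HM_H!\,|{\rm Aut}\,H|^{M_H} \tag{A2}$$

encodings. Indeed, we may number the corners of each kind at each plain node in any order, and identify the regular modules with the fixed union in any way. Different choices give different encodings, because the corners of a node are distinguished by the nodes to which they are linked.

Divide the product of the four counts by (A2), and apply Stirling's formula. The factorials $R_a!$ and $M_H!$ supply the power of $N$ with exponent

$$\sum_aR_a-\sum_HM_H=\sum_HM_H(|H|-1).$$

Together with $\Phi_*$ this makes $N(\sigma+\epsilon_N)$. Since $\epsilon_N\log N\to0$, we obtain

$$N^{-1}\log|\mathcal A_N|\le\sigma\log N+F_K+o_K(1).$$

Here $F_K$ is (8) restricted to states and modules with degrees at most $K$, with $C_a$ replaced by the corresponding partial sum of $n_He_{Ha}$. These partial sums increase to $C_a$. By the absolute convergence shown in Section 3.1 and dominated convergence, $F_K\to F(q,n)$. Letting $K\to\infty$ completes the proof. ∎

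## Appendix B. Lower bound on the number of graphs

### B.1. Proof of Proposition B

Fix a census and a large $K$. Let $\Delta=\lceil(\log N)^A\rceil$, where $A$ is a large constant. Below, $\gamma$ denotes positive constants that depend only on $\eta$.

*Truncation.* By (4), corners of colour above $x$ have density $O(x^{-\eta})$. In a standard module at least half of the corners lie in the core, and their colours are at least the core size minus one. So the corners of modules with more than $x$ corners also have density $O(x^{-\eta})$.

Taking $x=\Delta^{\eta/2}$, we see that the corners of modules containing a colour above $\Delta$ have density $O(x^{-\eta}+x\Delta^{-\eta})=O(\Delta^{-\gamma})$. Discard these modules.

Among the rest, call a module *heavy* if it has a colour above $K$. By Carathéodory's theorem, we can change the densities of the heavy modules so that at most $2\Delta^3$ are non-zero, while preserving their contributions to all $C_a$ and to $w$. This also preserves their contributions to $\sum n_H\ell_H$ and, by (3), to $\sum n_H(|H|-1)$.

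*Configurations.* Put $N'=N-\Delta^4$. Take $M_H=\lfloor N'n_H\rfloor$ copies of each remaining module, and $Q_y=\lceil N'q_y\rceil$ nodes in each state of degree at most $\Delta$. The other $Q_*$ nodes will be isolated.

For each kind $a$, the number $R_a$ of corners is at most the number $U_a$ of stubs, and $\sum_a(U_a-R_a)=O(N\Delta^{-\gamma})$. A *configuration* is an assignment of the states to the nodes, together with a kind-preserving injection of the corners into the stubs. The number of configurations is at least

$$\frac{N!}{Q_*!\prod_yQ_y!}\prod_aR_a!\,. \tag{B1}$$

A configuration defines a bipartite multigraph between nodes and modules. Call its cycles of length $2$, $4$ or $6$ *short*. For a given sequence of kinds $a_1,\dots,a_j$, there are at most $(2\Delta)^j\prod_iU_{a_i}$ possible cycles of length $j$. Under a uniformly random injection, each occurs with probability at most $\prod_i(e/U_{a_i})$. There are at most $\Delta^3$ kinds, so the expected number of short cycles is $\Delta^{O(1)}$. We retain the configurations, at least half of the total, that have at most twice the expected number.

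Delete every module on a short cycle, and place the others on their nodes. The result is a simple graph in which every triangle lies within one module. Its modules are therefore exactly those that were placed.

*Statistics.* Call a node *damaged* if it is one of the $Q_*$ isolated nodes, or has a stub that is unused or belongs to a deleted module. There are $O(N\Delta^{-\gamma})$ damaged nodes. By Hölder's inequality and (4), the values of $\omega$ assigned to them by their states also sum to $O(N\Delta^{-\gamma})$.

Undamaged nodes have their intended types. The links between undamaged nodes contribute at most $w$ entry by entry, and their total contribution is $\langle k\rangle-O(\Delta^{-\gamma})$. The left-hand side of (5) is thus $O(\Delta^{-\gamma})$. For large $A$, the graph belongs to $\mathcal G_N$.

*Multiplicities.* Given the graph, specify the damaged nodes and their states, and the deleted modules and the nodes that carried their corners. For large $A$ there are $e^{o(N)}$ possibilities. This determines the state of every node and the position of every module. The number of configurations with these data is at most (A2). Hence $|\mathcal G_N|$ is at least $e^{-o(N)}$ times the ratio of (B1) to (A2).

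*Evaluation.* Only $\Delta^{O(1)}$ factorials occur, so the errors in Stirling's formula are $o(N)$. For heavy modules we use instead the bound

$$\log\big(M_H!\,|{\rm Aut}\,H|^{M_H}\big)\le M_H\log N+M_H\ell_H,$$

valid for large $K$, where the terms $M_H\ell_H$ sum to $No_K(1)$. By (3) and (7), the original census satisfies

$$\sum_Hn_H(|H|-1)=\sum_{k,u}C_{(k,u)}\phi(L_u)=\sigma.$$

The exponent of $N$ is therefore $\sum_HM_H(|H|-1)=N\sigma-O(N\Delta^{-\gamma})$. Also $R_a/N\le C_a$ and $R_a/N\to C_a$, so dominated convergence applies to the sum over kinds. Altogether,

$$S_N\ge\sigma\log N+F(q,n)-o_K(1).$$

Letting $K\to\infty$ proves the proposition. ∎

### B.2. Exact constraints

Under the assumptions of Theorem 2(iv), the censuses form a rational polytope on which $F$ is continuous. Choose a rational census with $F$ close to $s$. For $N$ divisible by its denominators, take $Q_y=Nq_y$ and $M_H=Nn_H$. Every stub is then used, and each kind that occurs has order $N$ stubs. As above, at least half of the configurations have $O(1)$ short cycles.

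Let $e$ be a corner–stub pair on a short cycle. Choose a pair $f$ of the same kind that lies on no short cycle and is at distance greater than six from $e$. This is possible for large $N$, since all degrees are bounded. Exchange the corners of $e$ and $f$.

This creates no short cycle. Such a cycle would contain either an old short path from $e$ to $f$, or an old short path that avoids $f$ and joins its two ends. Both are excluded. After $O(1)$ exchanges no short cycles remain, and each outcome has $N^{O(1)}$ preimages.

Configurations without short cycles thus make up a fraction $N^{-O(1)}$ of the total. They give graphs with exactly the prescribed statistics, and each graph arises at most (A2) times. Stirling's formula gives entropy at least $\sigma\log N+F(q,n)-o(1)$.

Finally, fix one graph with exactly these statistics, say with $N_0$ nodes. For any chosen rational census, every large multiple of $N_0$ can be reached by adding a bounded number of disjoint copies of this graph. This changes the logarithm of the count by $O(\log N)$. Letting $F(q,n)$ tend to $s$ proves the lower bound in Theorem 2(iv). ∎
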